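\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{restated}[1][]{\par\medskip\noindent\textbf{#1 (restated).}\itshape}{\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Feature Complexity of MPO Born Machines:\\ Mixed States Square the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

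\begin{abstract}
The known KL guarantee for matrix product operator Born machines (MPO-BMs) in score-based variational inference contains an irreducible term, set by the minimum of a linear surrogate of the Fisher divergence.
We determine how small this term can be made, and how far below it the model can go, over all feature maps.
For a $D$-dimensional Gaussian Markov chain, $K$ features per coordinate and bond dimension $R$, the best value of the surrogate is $D\exp(-\Theta(\min\{K,\sqrt R\}))$.
The best KL and Fisher divergences are both $D\exp(-\Theta(\min\{K^2,R\}))$.
Mixed states therefore square the exponent, and no MPO-BM does better.
The construction rests on an exact sum-of-squares partition of unity by modulated Gaussians.
It also gives $O(\sqrt{\log(D/\epsilon)})$ universal features for Gaussian-smoothed subgaussian targets.
For a log-concave chain of finite smoothness, we obtain tight algebraic rates, a polynomial separation from the surrogate, and a polynomial lower bound on the bond dimension.
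\end{abstract}

\section{Introduction}
Tensor networks turn a high-dimensional density into a chain of small factors.
Born machines~\citep{han2018} make the result nonnegative by squaring an amplitude, and MPO-BMs replace the amplitude by a density operator~\citep{glasser2019}.
For continuous data these models have two sizes: the bond dimension $R$ and the number $K$ of features per coordinate~\citep{meiburg2025}.

\citet{li2026} gave an approximation theory for MPO-BMs at fixed $K$.
A target $p$ and a feature map determine a Hamiltonian $H$, whose energy $\tr(\rho H)$ bounds the Fisher divergence of the model with density operator $\rho$.
If $p$ has log-Sobolev constant $c$ and $H$ is local and gapped, polynomial bond dimension gives KL error at most
\begin{equation}\label{eq:li}
\epsilon+\frac{\lambda_{\min}(H)}{2c}.
\end{equation}
The second term does not decrease with $R$.
Their discussion suggests two ways to improve it: adapting the features to the target, and using mixed states in a way that the linear energy does not capture.

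These suggestions raise three questions.
(i) How small can the irreducible term be with the best possible features?
(ii) Can an MPO-BM of the same size be much more accurate than that term indicates?
(iii) If so, where is the true limit?

We answer all three, up to constants in the exponent, for the Gaussian Markov chain, which is the first benchmark of \citet{li2026}.
We start with lower bounds.
Every feature map has irreducible term at least $De^{-O(K)}$, and every MPO-BM has KL error at least $De^{-O(K^2)}$.
The second bound uses only the fact that $K$ features have at most $K^2$ pairwise products.
It ignores the constraint $\rho\succeq0$, so one might expect it to be loose.

We then show that it is attained.
The features are Gaussian bumps whose frequency grows with their position.
The product of two of them is a bump located at the midpoint and oscillating at the difference of the frequencies, so $K$ features generate a two-dimensional array of order $K^2$ functions.
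An exact theta-function identity shows that this array can be used while $\rho$ stays positive semidefinite.

Our contributions are the following.
\begin{itemize}
\item We prove lower bounds on the energy and on the KL error that hold for all feature maps and grow linearly with $D$. The slow rate also holds for the actual KL error of the energy minimizer whenever the irreducible term is below $2$.
\item We match both bounds for all $D$, $K$ and $R$. Reaching a given energy takes the square of the number of features, and the square of the bond dimension, needed to reach the same Fisher divergence.
\item We extend the fast rate in $K$ to a class of targets with no chain structure, and prove a polynomial separation for a chain of finite smoothness.
\end{itemize}

\section{Preliminaries}
We recall the model and the loss, and then define the quantities to be estimated.

\paragraph{Notation.}
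Throughout, $D\ge2$ and
\[
n:=\min\{K^2,R\}.
\]
The letter $C\ge1$ denotes constants that may change between occurrences.
They depend only on the fixed parameters of the target, and never on $D$, $K$, $R$ or the features.
A function of two variables has \emph{rank} at most $k$ if it is a sum of $k$ products $f(x)g(y)$.

\subsection{MPO Born Machine}
A feature map is a $C^1$ function $\phi:\R\to\R^K$ with $\int\phi\phi^\top=I$, and $\Phi(x)=\bigotimes_{j=1}^D\phi(x_j)$.
A density operator is a real matrix $\rho\succeq0$ of unit trace.
It defines the probability density
\[
q_\rho(x)=\Phi(x)^\top\rho\,\Phi(x).
\]
The operator has bond dimension at most $R$ if
\[
\rho=\sum_{a_1,\dots,a_{D-1}=1}^{R}G^{(1)}_{a_1}\otimes G^{(2)}_{a_1a_2}\otimes\cdots\otimes G^{(D)}_{a_{D-1}}
\]
for some $K\times K$ matrices $G^{(j)}$.
We write $\mathcal M(K,R)$ for the set of pairs $(\phi,\rho)$ with at most $K$ features and bond dimension at most $R$, and allow $R=\infty$.

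\subsection{Fisher Divergence and Its Linear Surrogate}
For a positive $C^1$ density $p$, let
\[
\mathcal E(\psi)=4\int\bigl|\nabla(\psi/\sqrt p)\bigr|^2p\,dx .
\]
The Fisher divergence is $D_F(q\|p)=\mathcal E(\sqrt q)=\E_q|\nabla\log(q/p)|^2$.
The Hamiltonian of EigenVI~\citep{cai2024} is defined by $\theta^\top H\theta=\mathcal E(\theta^\top\Phi)$.
If $\rho=\sum_i\alpha_i\theta_i\theta_i^\top$ is a spectral decomposition, the \emph{energy} of $\rho$ is $\tr(\rho H)=\sum_i\alpha_i\mathcal E(\theta_i^\top\Phi)$, with value $+\infty$ if an integral diverges.

Suppose that $-\nabla^2\log p\succeq cI$.
Then $p$ and its coordinate conditionals satisfy the log-Sobolev and Poincar\'e inequalities with constant $c$~\citep{bakry1985}, and
\begin{equation}\label{eq:sandwich}
2c\,\KL(q_\rho\|p)\le D_F(q_\rho\|p)\le\tr(\rho H).
\end{equation}
The second inequality is an equality for pure states $\rho=\theta\theta^\top$~\citep[Lemma A.2]{li2026}.
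We study the best value of each term:
\[
\mathsf{KL}(K,R)=\inf\KL(q_\rho\|p),\qquad
\mathsf F(K,R)=\inf D_F(q_\rho\|p),\qquad
\mathsf E(K,R)=\inf\tr(\rho H).
\]
The infima run over $\mathcal M(K,R)$, so the features may depend on the target and on $D$.

\subsection{The Gaussian Chain}
Fix $0<|\beta|<1/2$.
Let $P$ be the $D\times D$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $\beta$.
The \emph{Gaussian chain} is $p=\mathcal N(0,P^{-1})$.
We set
\[
c=\lambda_{\min}(P)\in[1-2|\beta|,1],\qquad
\kappa=\frac{1-\sqrt{1-\beta^2}}{|\beta|}\in(0,1).
\]
Here $c$ is the optimal log-Sobolev constant.
The experiments of \citet{li2026} use $\beta=0.3$.

\section{Main Results}
Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower bounds and the matching constructions for the Gaussian chain.
Section~\ref{sec:beyond} treats other targets.

\subsection{Limits That Hold for Every Feature Map}\label{sec:lower}

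\begin{theorem}[\textbf{Feature-independent lower bounds}]\label{thm:lower}
For the Gaussian chain and every $(\phi,\rho)\in\mathcal M(K,R)$,
\[
\text{\rm(a)}\ \ \frac{\lambda_{\min}(H)}{2c}\ge(D-1)\kappa^{2K},\qquad
\text{\rm(b)}\ \ \tr(\rho H)\ge\frac DC\,\kappa^{4\sqrt n},\qquad
\text{\rm(c)}\ \ \KL(q_\rho\|p)\ge De^{-Cn}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, conditions on other coordinates to isolate order $D$ adjacent pairs.
On each pair, small energy forces the operator to be close to the projector onto the square root of the target.
Small KL error constrains only the density, which is the diagonal of the operator's kernel.
This difference produces the two exponents.
The proof also allows a different feature map at each site.

Part (a) limits the bound~\eqref{eq:li}.
The next result shows that it also limits the solution obtained by minimizing the energy.

\begin{proposition}[\textbf{KL error of the energy minimizer}]\label{prop:pure}
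For the Gaussian chain, every pure state of finite energy on $K$ features satisfies
\[
\KL(q_\rho\|p)\cdot D_F(q_\rho\|p)\ge\frac DC\,\kappa^{4K}.
\]
In particular, if $\lambda_{\min}(H)<4c$, the minimizer $\rho^*$ of the energy has $\KL(q_{\rho^*}\|p)\ge D\kappa^{4K}/C$.
\end{proposition}

KL error does not see the sign of an amplitude, so the proof in Appendix~\ref{app:pure} uses Gaussian isoperimetry to charge for sign changes.

\subsection{Squaring the Exponent with Mixed States}\label{sec:upper}
Our features are built from the functions
\begin{equation}\label{eq:v}
v_m(y)=\exp\Bigl(-\tfrac12(y-m)^2+\tfrac{i\pi}2my\Bigr),\qquad m\in\Z.
\end{equation}
The sum $\sum_m|v_m|^2$ is constant up to a small periodic ripple.
Interference between the $v_m$ can remove the ripple exactly, with no refinement of the grid.

\begin{lemma}[\textbf{A sum-of-squares partition of unity}]\label{lem:unity}
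There are absolute constants $t_k>0$, $k\ge0$, with $t_k=O(e^{-k^2})$, such that for all $y\in\R$,
\begin{equation}\label{eq:unity}
1=t_0\sum_{a\in\Z}|v_a(y)|^2+\sum_{a\in\Z}\sum_{k\ge1}t_k\bigl|v_{a+k}(y)+(-1)^{(a+1)k}v_{a-k}(y)\bigr|^2 .
\end{equation}
\end{lemma}

Let $S_N$ be the sum of those terms of~\eqref{eq:unity} that involve only $v_{-N},\dots,v_N$.
Then $0<S_N\le1$, and $1-S_N\le e^{-\Omega(N^2)}$ on $[-N/2,N/2]$.
A translation multiplies all the $v_m$ by the same exponential, up to constants.
As a result, for \emph{every} real $u$, the function $e^{ux}S_N(x+u/2)$ is a sum of squares in the same $4N+1$ real functions.
Since a Gaussian chain is a mixture of products of exponential tilts of one weight, this leads to our main theorem.

\begin{theorem}[\textbf{Matching constructions}]\label{thm:upper}
For the Gaussian chain and all $D\ge2$ and $K,R\ge1$,
\[
\text{\rm(a)}\ \ \mathsf F(K,R)\le CDe^{-n/C},\qquad\qquad
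\text{\rm(b)}\ \ \mathsf E(K,R)\le CDe^{-\sqrt n/C}.
\]
Bound {\rm(a)} is attained by a mixture of product operators, and bound {\rm(b)} by a pure state on rescaled Hermite functions.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}.
Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with~\eqref{eq:sandwich}, give the optimal rates.

\begin{corollary}[\textbf{Optimal feature and bond complexity}]\label{cor:main}
For the Gaussian chain, up to constant factors,
\[
\mathsf{KL}(K,R),\ \mathsf F(K,R)=De^{-\Theta(\min\{K^2,R\})},\qquad
\mathsf E(K,R)=De^{-\Theta(\min\{K,\sqrt R\})}.
\]
For sufficiently large $D/\epsilon$, the following sizes are separately necessary and jointly sufficient.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
Requirement & Features $K$ & Bond dimension $R$\\
\midrule
$\tr(\rho H)\le\epsilon$ & $\Theta(\log(D/\epsilon))$ & $\Theta(\log^2(D/\epsilon))$\\
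$D_F(q_\rho\|p)\le\epsilon$ & $\Theta(\sqrt{\log(D/\epsilon)})$ & $\Theta(\log(D/\epsilon))$\\
$\KL(q_\rho\|p)\le\epsilon$ & $\Theta(\sqrt{\log(D/\epsilon)})$ & $\Theta(\log(D/\epsilon))$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}[\textbf{The loss is not caused by degeneracy}]
\citet{li2026} discuss the slack in~\eqref{eq:sandwich} in connection with degenerate ground spaces.
When the irreducible term is below $2$, the ground state is unique and pure, so its energy equals its Fisher divergence.
Corollary~\ref{cor:main} shows that for large $K$ this state is still far from the best model of its size.
\end{remark}

\subsection{Beyond the Gaussian Chain}\label{sec:beyond}
The fast rate in $K$ requires neither Gaussianity nor a chain.
Let $w:\R\to(0,\infty)$ be bounded and $C^1$.
We call $p$ a \emph{$(w,A)$-tilt mixture} if there are random vectors $X\sim p$ and $U$ in $\R^D$ with two properties.
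First, given $U$, the $X_j$ are independent with densities proportional to $w(x)e^{U_jx}$.
Second, $\Pr(|X_j+U_j/2|>t)\le2e^{-t^2/A}$ for all $j$ and $t>0$.

\begin{theorem}[\textbf{Universal features}]\label{thm:universal}
For $0<\epsilon\le1$ there is a feature map with $K\le C_A\sqrt{\log(D/\epsilon)}$, determined by $w$ and $K$, such that every $(w,A)$-tilt mixture $p$ admits a density operator with $q_\rho\le e^\epsilon p$.
In particular, $\KL(q_\rho\|p)\le\epsilon$.
\end{theorem}

The theorem does not bound the bond dimension.
Its proof is in Appendix~\ref{app:universal}.

\begin{remark}[\textbf{Examples}]
With $w(x)=e^{-x^2/2}$, the class contains all convolutions $\nu*\mathcal N(0,I)$ in which $\nu$ has uniformly subgaussian marginals.
After rescaling, these include all centered Gaussians of bounded condition number, so the order of $K$ is optimal by Theorem~\ref{thm:lower}(c).
If $p\propto\prod_jw(x_j)e^{x^\top Mx/2}$ with $M\succeq0$, the first property holds with $U\mid X\sim\mathcal N(MX,M)$.
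The $\phi^4$ benchmark of \citet{li2026} has this form, with $M=2I-P$ and $w(x)=e^{-x^2-x^4/16}$.
It is centered and strongly log-concave, which gives the second property.
\end{remark}

For less smooth targets the separation becomes polynomial.
Let $\varphi$ be the standard normal density and $\vartheta(x)=2\pi\int_{-\infty}^x\varphi$.
For $s>3$ and $\alpha>0$, define the Markov chain
\begin{equation}\label{eq:rough}
p(x)=\prod_{j=1}^D\varphi(x_j)\prod_{j=1}^{D-1}\Psi\bigl(\vartheta(x_j)-\vartheta(x_{j+1})\bigr),\qquad
\Psi(u)\propto\Bigl(1+\alpha\sum_{k\ge1}k^{-s}\cos ku\Bigr)^2,
\end{equation}
where $\Psi$ has mean one on the circle.

\begin{theorem}[\textbf{Algebraic rates}]\label{thm:rough}
Fix $s>3$ and a sufficiently small $\alpha>0$.
The target~\eqref{eq:rough} satisfies $-\nabla^2\log p\succeq I/2$, and
\[
\frac DC\,n^{1-2s}\le\mathsf{KL}(K,R)\le CD\,n^{1-2s},\qquad
\mathsf E(K,\infty)\ge\frac DC\,K^{1-2s}.
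\]
\end{theorem}

The proof is in Appendix~\ref{app:rough}.
Put $T=(D/\epsilon)^{1/(2s-1)}$.
For KL error $\epsilon\le1$, the sizes $K=\Theta(\sqrt T)$ and $R=\Theta(T)$ are necessary and sufficient, whereas an irreducible term below $\epsilon$ needs $K=\Omega(T)$.
In particular, a strongly log-concave Markov chain can require polynomial bond dimension, however many features are available.

\section{Related Work}

\paragraph{Born machines and score-based inference.}
The closest work is that of \citet{li2026}, whose model, benchmark and questions we adopt.
The eigenvalue formulation is due to \citet{cai2024}.
\citet{cong2026} optimize its mixed-state version and note that it differs from minimizing the Fisher divergence.
Corollary~\ref{cor:main} measures that difference.
\citet{glasser2019} and \citet{loconte2025} separate single squares from sums of squares in bond dimension or circuit size.
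Our separation concerns the approximation order in the number of continuous features.

\paragraph{Approximation rates.}
\citet{meiburg2025} prove algebraic upper bounds for continuous pure-state Born machines.
\citet{rudi2021} show that Gaussian PSD models attain the rate of linear interpolation for smooth densities.
\citet{rohrbach2022} bound tensor-train ranks of Gaussians in $L^2$, without a positivity constraint, which anticipates the logarithmic bond dimension above.
In one dimension, \citet{ma2024} show that subgaussian location mixtures need $\Theta(\log(1/\epsilon))$ Gaussian components in the worst case.
Theorem~\ref{thm:universal} covers that class with one space of dimension $O(\sqrt{\log(1/\epsilon)})$.
We know of no earlier $e^{-\Theta(K^2)}$ rate for Born machines or PSD models.

\paragraph{Sources of the techniques.}
The count of pairwise products is the standard comparison of rank and PSD rank~\citep{fawzi2015}.
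Testing rank through a matrix of characteristic-function values follows \citet{ma2024}, and discretizing a Gaussian mixing law by Gauss quadrature follows \citet{wu2010}.
Obtaining order $K^2$ frequencies from differences of $K$ is the principle of nested sensor arrays~\citep{pal2010}, whose index set we use for Theorem~\ref{thm:rough}.
The partial theta sums in the proof of Lemma~\ref{lem:unity} are of the kind found in dual windows of Gaussian Gabor systems~\citep{bastiaans1980,janssen1996}.
What we add is the conversion of such an expansion into a sum of squares that is stable under exponential tilting.

\section{Discussion and Conclusion}

\paragraph{Features and objective must change together.}
Under the linear surrogate, rescaled Hermite functions are already optimal for the Gaussian chain up to the constant in the exponent.
A faster rate needs a different objective as well as different features.

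\paragraph{The results are asymptotic and concern representation.}
The constants in our upper and lower exponents do not match, and we claim no advantage at the small values of $K$ used in current experiments.
The constructions use the known form of the target.
Attaining the same rate from score queries remains open.
So does the best KL rate of pure states whose Fisher divergence is unrestricted.

\paragraph{Conclusion.}
On the Gaussian chain, the irreducible term cannot fall below $De^{-O(K)}$.
MPO-BMs themselves reach $De^{-\Theta(K^2)}$ with bond dimension $O(K^2)$, and this rate is optimal.

\begin{thebibliography}{99}\small
\bibitem[Bakry and \'Emery(1985)]{bakry1985} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
\bibitem[Bastiaans(1980)]{bastiaans1980} M.~J. Bastiaans. Gabor's expansion of a signal into Gaussian elementary signals. \emph{Proc. IEEE}, 68, 1980.
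\bibitem[Cai et~al.(2024)]{cai2024} D.~Cai, C.~Modi, C.~Margossian, R.~Gower, D.~Blei, and L.~Saul. EigenVI: score-based variational inference with orthogonal function expansions. \emph{NeurIPS}, 2024.
\bibitem[Cong et~al.(2026)]{cong2026} Y.~Cong, Z.~Tao, C.~Li, Z.~Sun, and Q.~Zhao. Quantum-inspired score-based variational inference. arXiv:2609.39164, 2026.
\bibitem[Fawzi et~al.(2015)]{fawzi2015} H.~Fawzi, J.~Gouveia, P.~Parrilo, R.~Robinson, and R.~Thomas. Positive semidefinite rank. \emph{Math. Program.}, 153, 2015.
\bibitem[Glasser et~al.(2019)]{glasser2019} I.~Glasser, R.~Sweke, N.~Pancotti, J.~Eisert, and J.~I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. \emph{NeurIPS}, 2019.
\bibitem[Han et~al.(2018)]{han2018} Z.-Y. Han, J.~Wang, H.~Fan, L.~Wang, and P.~Zhang. Unsupervised generative modeling using matrix product states. \emph{Phys. Rev. X}, 8, 2018.
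\bibitem[Janssen(1996)]{janssen1996} A.~J.~E.~M. Janssen. Some Weyl--Heisenberg frame bound calculations. \emph{Indag. Math.}, 7, 1996.
\bibitem[Li et~al.(2026)]{li2026} C.~Li, Z.~Tao, Y.~Cong, J.~Xu, and Q.~Zhao. On the approximation complexity of matrix product operator (MPO) Born machines. arXiv:2605.11471, 2026.
\bibitem[Loconte et~al.(2025)]{loconte2025} L.~Loconte, S.~Mengel, and A.~Vergari. Sum of squares circuits. \emph{AAAI}, 2025.
\bibitem[Ma et~al.(2024)]{ma2024} Y.~Ma, Y.~Wu, and P.~Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
\bibitem[Meiburg et~al.(2025)]{meiburg2025} A.~Meiburg, J.~Chen, J.~Miller, R.~Tihon, G.~Rabusseau, and A.~Perdomo-Ortiz. Generative learning of continuous data by tensor networks. \emph{SciPost Phys.}, 18, 2025.
\bibitem[Pal and Vaidyanathan(2010)]{pal2010} P.~Pal and P.~P. Vaidyanathan. Nested arrays: a novel approach to array processing with enhanced degrees of freedom. \emph{IEEE Trans. Signal Process.}, 58, 2010.
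\bibitem[Pisier(1986)]{pisier1986} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.}, 1206, 1986.
\bibitem[Rohrbach et~al.(2022)]{rohrbach2022} P.~Rohrbach, S.~Dolgov, L.~Grasedyck, and R.~Scheichl. Rank bounds for approximating Gaussian densities in the tensor-train format. \emph{SIAM/ASA J. Uncertain. Quantif.}, 10, 2022.
\bibitem[Rudi and Ciliberto(2021)]{rudi2021} A.~Rudi and C.~Ciliberto. PSD representations for effective probability models. \emph{NeurIPS}, 2021.
\bibitem[\v{S}id\'ak(1967)]{sidak1967} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem[Szeg\H{o}(1975)]{szego1975} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.
\bibitem[Wu and Verd\'u(2010)]{wu2010} Y.~Wu and S.~Verd\'u. The impact of constellation cardinality on Gaussian channel capacity. \emph{Allerton Conference}, 2010.
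\end{thebibliography}

\appendix

\section{Analytic Preliminaries and Lower Bounds}

\subsection{Reduction to adjacent pairs}
For a pair $I=\{j,j+1\}$, write $x=(y,z)$, where $y=x_I$ and $z$ collects the other coordinates.
Let $g_z(y)=\sqrt{p(y\mid z)}$, a unit vector of $L^2(\R^2)$.
Let $\sigma_z$ be the operator on $L^2(\R^2)$ with kernel $\Phi(y,z)^\top\rho\,\Phi(y',z)$.
It is positive semidefinite, and $\int\tr\sigma_z\,dz=1$.

For $(\phi,\rho)\in\mathcal M(K,R)$, the operator $\sigma_z$ is a sum of at most $n$ tensor products of one-site operators.
Indeed, cutting the MPO between $j$ and $j+1$ gives $R$ terms, while expanding the first factor in the kernels $\phi_a(x_j)\phi_b(x_j')$ gives $K^2$ terms.

\begin{lemma}[Reduction to pairs]\label{lem:pairs}
Let $p$ be a Markov chain with $-\nabla^2\log p\succeq cI$, and let $(\phi,\rho)\in\mathcal M(K,R)$.
\begin{enumerate}
\item[\rm(i)] With $I$ running over the $\lfloor D/2\rfloor$ pairs $\{1,2\},\{3,4\},\dots$,
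\[
\tr(\rho H)\ge4c\sum_I\int\bigl(\tr\sigma_z-\langle g_z,\sigma_zg_z\rangle\bigr)\,dz .
\]
\item[\rm(ii)] If every $g_z$ has squared $L^2$ distance at least $\eta$ from the functions of rank at most $K$, then $\tr(\rho H)\ge4c\lfloor D/2\rfloor\eta$.
\item[\rm(iii)] Suppose that $\KL(q\|g_z^2)\ge\eta$ for all $I$ and $z$ and every bivariate density $q$ that is a sum of $n$ products of integrable functions. Then $\KL(q_\rho\|p)\ge D\eta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
By linearity, it suffices to prove (i) and (ii) for a pure state with amplitude $\psi=\theta^\top\Phi$.
Put $\psi_z=\psi(\cdot,z)$.
The derivatives in the coordinates of $I$ contribute to $\mathcal E(\psi)$ the amount
\begin{equation}\label{eq:share}
\mathcal E_I=4\iint\bigl|\nabla_y(\psi_z/g_z)\bigr|^2g_z^2\,dy\,dz
\ge4c\int\bigl(\|\psi_z\|^2-\langle\psi_z,g_z\rangle^2\bigr)\,dz,
\end{equation}
by the Poincar\'e inequality for $g_z^2$.
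Summing over disjoint pairs proves (i).
The last integrand equals $\|\psi_z\|^2\operatorname{dist}(g_z,\R\psi_z)^2$, and $\psi_z$ has rank at most $K$.
This proves (ii).

For (iii), use the pairs $\{1,2\},\{4,5\},\dots$, of which there are $\lfloor(D+1)/3\rfloor\ge D/4$.
Let $J$ be the set of remaining coordinates.
Under $p$, the pairs are independent given $x_J$, and each has a conditional density of the form $g_z^2$.
The chain rule and superadditivity of KL divergence relative to a product measure give
\[
\KL(q_\rho\|p)\ge\sum_I\E_{q_\rho}\KL\bigl(q_\rho(x_I\mid x_J)\,\big\|\,p(x_I\mid x_J)\bigr).
\]
Both expansions used for $\sigma_z$ survive when other coordinates are fixed or integrated out.
Hence each $q_\rho(x_I\mid x_J)$ is a sum of $n$ products of integrable functions.
\end{proof}

\subsection{Lower bounds for the Gaussian chain}\label{app:lower}

\begin{restated}[Theorem~\ref{thm:lower}]
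For the Gaussian chain, every model in $\mathcal M(K,R)$ has $\lambda_{\min}(H)\ge2c(D-1)\kappa^{2K}$, $\tr(\rho H)\ge D\kappa^{4\sqrt n}/C$, and $\KL(q_\rho\|p)\ge De^{-Cn}$.
\end{restated}

\begin{proof}
\emph{Step 1: the irreducible term.}
Up to translation and normalization, every $g_z$ equals $\exp(-\frac14(y_1^2+y_2^2+2\beta y_1y_2))$.
Mehler's formula for the orthonormal Hermite functions $h_i$ reads~\citep{szego1975}
\[
\sum_{i\ge0}\kappa^ih_i(u)h_i(v)\propto\exp\Bigl(-\frac{(1+\kappa^2)(u^2+v^2)-4\kappa uv}{2(1-\kappa^2)}\Bigr).
\]
Since $|\beta|=2\kappa/(1+\kappa^2)$, the two kernels agree after a dilation and possibly a reflection.
The singular values of $g_z$ are therefore $\mu_i=\sqrt{1-\kappa^2}\,\kappa^i$ for $i\ge0$.
By the Eckart--Young theorem, Lemma~\ref{lem:pairs}(ii) applies with $\eta=\sum_{i\ge K}\mu_i^2=\kappa^{2K}$ and $R=\infty$.
This gives (a).

\emph{Step 2: the energy at bounded bond dimension.}
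View the projector $g_zg_z^\top$ as an element of the tensor product of the two one-site Hilbert--Schmidt spaces.
Its singular values are $\mu_i\mu_k$ for $i,k\ge0$.
With $m=\lfloor\sqrt n\rfloor$, at least $(m+1)^2>n$ of them are at least $\mu_m^2$.
The normalized operator $\sigma=\sigma_z/\tr\sigma_z$ is a sum of $n$ products and has $\tr\sigma^2\le1$.
Hence
\[
\mu_m^4\le\|\sigma-g_zg_z^\top\|_{\mathrm{HS}}^2\le2\bigl(1-\langle g_z,\sigma g_z\rangle\bigr).
\]
Lemma~\ref{lem:pairs}(i) gives $\tr(\rho H)\ge2c\lfloor D/2\rfloor(1-\kappa^2)^2\kappa^{4m}$, which proves (b).

\emph{Step 3: the KL error.}
Let $q$ be as in Lemma~\ref{lem:pairs}(iii), and translate both densities so that $g_z^2$ is centered.
Evaluate their characteristic functions at the points $(i,\sgn(\beta)k)/\sqrt n$, where $0\le i,k\le n$.
For $q$ this gives an $(n+1)\times(n+1)$ matrix of rank at most $n$.
For $g_z^2$ it gives $\Delta V\Delta$, where $\Delta$ is diagonal and
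\[
\Delta_{ii}=e^{-i^2/(2n(1-\beta^2))}\ge e^{-n},\qquad
V_{ik}=\zeta_i^k,\qquad \zeta_i=e^{bi/n},\qquad b=\frac{|\beta|}{1-\beta^2}<1.
\]
Column $i$ of $V^{-1}$ lists the coefficients of $\prod_{k\ne i}(X-\zeta_k)/(\zeta_i-\zeta_k)$.
We have $1+\zeta_k\le4$ and $|\zeta_i-\zeta_k|\ge b|i-k|/n$.
The absolute values of all entries of $V^{-1}$ thus sum to at most
\[
\sum_{i=0}^n\frac{(4n/b)^n}{i!\,(n-i)!}=\frac{(8n/b)^n}{n!}\le(8e/b)^n.
\]
So the least singular value of $\Delta V\Delta$ is at least $e^{-Cn}$.
The two matrices differ entrywise by at most $\|q-g_z^2\|_1$, and the first is singular.
Therefore $(n+1)\|q-g_z^2\|_1\ge e^{-Cn}$.
Pinsker's inequality and Lemma~\ref{lem:pairs}(iii) give (c).
\end{proof}

\subsection{The KL error of pure states}\label{app:pure}

\begin{restated}[Proposition~\ref{prop:pure}]
For the Gaussian chain, pure states of finite energy satisfy $\KL\cdot D_F\ge D\kappa^{4K}/C$.
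If $\lambda_{\min}(H)<4c$, then $\KL(q_{\rho^*}\|p)\ge D\kappa^{4K}/C$.
\end{restated}

\begin{proof}
We use the Gaussian $L^1$ Poincar\'e inequality~\citep{pisier1986}: under a Gaussian law with covariance at most $I/c$, every locally Lipschitz bounded $u$ satisfies $\E|u-\E u|\le\sqrt{\pi/(2c)}\,\E|\nabla u|$.

Choose a pair $I$ with $\mathcal E_I\le D_F(q_\rho\|p)/\lfloor D/2\rfloor$, in the notation of~\eqref{eq:share}.
For $z$ with $\psi_z\ne0$, put $f=\psi_z/(\|\psi_z\|g_z)$, and take expectations under $g_z^2$.
Define
\[
k_z=\E f^2\log f^2,\qquad F_z=4\E|\nabla f|^2,\qquad\eta=\E(|f|-1)^2.
\]
KL divergence dominates squared Hellinger distance, so $\eta\le k_z$.
The log-Sobolev inequality gives $k_z\le F_z/(2c)$.

Let $u=\max\{-1,\min\{1,2f\}\}$.
Then $|f-u|\le\bigl||f|-1\bigr|$.
The gradient of $u$ vanishes almost everywhere outside $\{|f|<1/2\}$, a set of probability at most $4\eta$.
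Cauchy--Schwarz gives $\E|\nabla u|\le2\sqrt{\eta F_z}$.
Since $\psi_z$ has rank at most $K$, Step~1 above gives $\Var f\ge\kappa^{2K}$.
Using $|u|\le1$, we obtain
\[
\kappa^{2K}\le\Var f\le2\eta+2\Var u\le2\eta+4\E|u-\E u|\le C\sqrt{k_zF_z}.
\]
Now average over $z$ with density $\|\psi_z\|^2$.
The average of $F_z$ is $\mathcal E_I$, and the average of $k_z$ is at most $\KL(q_\rho\|p)$ by the chain rule.
Cauchy--Schwarz yields $\kappa^{4K}\le C\,\KL(q_\rho\|p)\,\mathcal E_I$, which is the first claim.

If $\lambda_{\min}(H)<4c$, the lowest eigenvalue is simple, because $\lambda_2(H)\ge4c$~\citep[Proposition 3.9]{li2026}.
Then $\rho^*$ is pure with Fisher divergence $\lambda_{\min}(H)<4$, and the second claim follows.
\end{proof}

\section{Constructions}\label{app:upper}

\subsection{The partition of unity}

\begin{restated}[Lemma~\ref{lem:unity}]
Identity~\eqref{eq:unity} holds with absolute constants $0<t_k=O(e^{-k^2})$.
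\end{restated}

\begin{proof}
\emph{Step 1: a Laurent series with prescribed zeros.}
Let $\tau=e^{-\pi^2/4}$, and for $k\in\Z$ set
\[
\chi_k=\sum_{l\ge k}(-1)^l\tau^{2l(l+1)}.
\]
The summand changes sign under $l\mapsto-1-l$, so $\chi_{-k}=\chi_k$.
For $k\ge0$ the series alternates with decreasing terms.
Hence $0<(-1)^k\chi_k\le\tau^{2k(k+1)}$, and $\chi_0\ge1-\tau^4$.
The series $\chi(u)=\sum_{k\in\Z}\chi_ku^k$ thus converges for every $u\ne0$, and
\[
(1-u^{-1})\chi(u)=\sum_k(\chi_k-\chi_{k+1})u^k=\sum_k(-1)^k\tau^{2k(k+1)}u^k.
\]
At $u=\tau^{-4j}$, the last summand changes sign under $k\mapsto2j-1-k$.
Therefore
\begin{equation}\label{eq:zeros}
\chi(\tau^{-4j})=0\qquad\text{for all }j\in\Z\setminus\{0\}.
\end{equation}

\emph{Step 2: a constant Hermitian form.}
By~\eqref{eq:v} and by Poisson summation,
\[
v_{a+k}(y)\overline{v_{a-k}(y)}=e^{-k^2}e^{-(y-a)^2}e^{i\pi ky},\qquad
\sum_a(-1)^{ak}e^{-(y-a)^2}=\sqrt\pi\sum_{l\equiv k\ (\mathrm{mod}\ 2)}\tau^{l^2}e^{i\pi ly}.
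\]
Put $T_k=e^{k^2}\tau^{-k^2}|\chi_k|$.
Since $\tau<e^{-2}$, we have $T_k\le e^{-k^2}\tau^{2|k|}$, and all the sums below converge absolutely.
Writing $l=2j-k$ and using~\eqref{eq:zeros},
\begin{align*}
\sum_{a,k\in\Z}(-1)^{(a+1)k}T_k\,v_{a+k}\overline{v_{a-k}}
&=\sqrt\pi\sum_{j,k}\chi_k\,\tau^{(2j-k)^2-k^2}e^{2\pi ijy}\\
&=\sqrt\pi\sum_j\tau^{4j^2}\chi(\tau^{-4j})\,e^{2\pi ijy}=\sqrt\pi\,\chi(1).
\end{align*}

\emph{Step 3: complete the squares.}
Pairing $k$ with $-k$ turns the left-hand side into
\[
\Bigl(T_0-2\sum_{k\ge1}T_k\Bigr)\sum_a|v_a|^2+\sum_a\sum_{k\ge1}T_k\bigl|v_{a+k}+(-1)^{(a+1)k}v_{a-k}\bigr|^2.
\]
The first coefficient is at least $1-\tau^4-2\tau^2/(1-\tau^2)>0$.
In particular $\chi(1)>0$, and dividing by $\sqrt\pi\,\chi(1)$ gives~\eqref{eq:unity}.
\end{proof}

Given a bounded positive $C^1$ weight $w$, let $\phi_{w,N}$ be an orthonormal basis of the span of $\sqrt w\operatorname{Re}v_m$ and $\sqrt w\operatorname{Im}v_m$ for $|m|\le N$.
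It has at most $4N+1$ components, since $v_0$ is real.

\begin{lemma}[Truncation and tilting]\label{lem:trunc}
For $N\ge1$ we have $0<S_N\le1$, and the following hold with absolute constants.
\begin{enumerate}
\item[\rm(i)] $1-S_N(y)+|S_N'(y)|\le Ce^{-N^2/C}$ for $|y|\le N/2$.
\item[\rm(ii)] $|S_N'(y)|\le C(N+|y|)S_N(y)$ for all $y$.
\item[\rm(iii)] There are real matrices $B(u)\succeq0$, continuous in $u\in\R$, such that
\[
w(x)e^{ux}S_N(x+u/2)=\phi_{w,N}(x)^\top B(u)\,\phi_{w,N}(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All terms of~\eqref{eq:unity} are nonnegative, so $t_0\sum_{|m|\le N}|v_m|^2\le S_N\le1$.

Apply $|v\pm v'|^2\le2|v|^2+2|v'|^2$ to the omitted terms.
This gives $1-S_N(y)\le\sum_m\omega_me^{-(y-m)^2}$, where
\[
\omega_m=t_0\mathbf 1_{|m|>N}+4\sum_{k\ge1:\ |m|+2k>N}t_k\le C.
\]
If $|m|\le3N/4$, only $k>N/8$ occur, so $\omega_m\le Ce^{-N^2/64}$.
If $|m|>3N/4$ and $|y|\le N/2$, then $|y-m|>N/4$.
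Hence $1-S_N(y)\le Ce^{-N^2/64}$ for $|y|\le N/2$.

The series and its derivative converge locally uniformly.
By Cauchy--Schwarz, any subsum $\Sigma$ of~\eqref{eq:unity} satisfies $|\Sigma'|^2\le C\,\Sigma\sum_m|v_m'|^2$, where $m$ runs over the indices that occur in $\Sigma$.
Also $|v_m'|\le(|y-m|+2|m|)|v_m|$.
For $\Sigma=1-S_N$ this gives $|S_N'|\le C(1+|y|)\sqrt{1-S_N}$, which completes (i).
For $\Sigma=S_N$ it gives $|S_N'|^2\le C(N+|y|)^2S_N\sum_{|m|\le N}|v_m|^2$, which proves (ii).

Finally,
\[
v_m(x+u/2)=e^{-ux/2}\,v_m(x)\exp\bigl(mu/2-u^2/8+i\pi mu/4\bigr).
\]
So $e^{ux}S_N(x+u/2)$ is a finite sum of squared moduli of complex linear combinations of $v_{-N}(x),\dots,v_N(x)$.
Splitting each combination into real and imaginary parts proves (iii).
\end{proof}

\subsection{Universal features}\label{app:universal}

\begin{restated}[Theorem~\ref{thm:universal}]
One feature map with $K\le C_A\sqrt{\log(D/\epsilon)}$ gives $q_\rho\le e^\epsilon p$ for every $(w,A)$-tilt mixture $p$ and a suitable $\rho$.
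\end{restated}

\begin{proof}
Use $\phi_{w,N}$, and let $z(u)=\int w(x)e^{ux}dx$.
By Lemma~\ref{lem:trunc}, $B(U_j)/z(U_j)$ has trace at most one.
Thus $\tilde\rho=\E\bigotimes_jB(U_j)/z(U_j)$ is well defined and positive semidefinite.
Since $S_N\le1$, we have $\Phi^\top\tilde\rho\,\Phi\le p$.
Moreover,
\[
\tr\tilde\rho=\E\prod_jS_N(X_j+U_j/2)\ge1-D\bigl(Ce^{-N^2/C}+2e^{-N^2/(4A)}\bigr).
\]
This is at least $e^{-\epsilon}$ for some $N\le C_A\sqrt{\log(D/\epsilon)}$.
Take $\rho=\tilde\rho/\tr\tilde\rho$.
\end{proof}

\subsection{From local errors to Fisher divergence}
The next lemma gives bounds linear in $D$ even when the total error is large.
Write $m_j(x)=\max_{|i-j|\le1}|x_i|$.

\begin{lemma}[Local perturbations]\label{lem:perturb}
Let $p$ be the Gaussian chain, let $a,L\ge1$ and $0<\delta\le1$, and let $W:\R^D\to(0,1]$ be $C^1$.
Suppose that $W\ge e^{-D\delta}$ on $[-a,a]^D$, and that for every $j$,
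\[
|\partial_j\log W|\le\delta\ \text{ if }m_j\le a,\qquad
|\partial_j\log W|\le Lm_j\ \text{ if }m_j>a.
\]
Then the density $q\propto pW$ satisfies $D_F(q\|p)\le CL^2D(\delta+e^{-a^2/C})$.
\end{lemma}

\begin{proof}
Put $c_0=1-2|\beta|$, so that $P^{-1}\preceq I/c_0$.
For centered Gaussian vectors, $\Pr(\max_j|x_j|\le a)\ge\prod_j\Pr(|x_j|\le a)$~\citep{sidak1967}.
Since $W\le1$, it follows that
\[
\KL(q\|p)\le-\log\E_pW\le D(\delta+Ce^{-a^2/C}).
\]
Let $h(t)=\frac{c_0}4(|t|-a/2)_+^2$.
The function $\exp\sum_jh(x_j)$ is convex.
Add to $x$ an independent centered Gaussian with covariance $I/c_0-P^{-1}$, and apply Jensen's inequality.
With $Y\sim\mathcal N(0,1/c_0)$, this gives
\[
\E_p\exp\sum_jh(x_j)\le\bigl(\E e^{h(Y)}\bigr)^D\le\bigl(1+Ce^{-a^2/C}\bigr)^D.
\]
The entropy inequality $\E_qf\le\KL(q\|p)+\log\E_pe^f$ now yields $\E_q\sum_jh(x_j)\le D(\delta+Ce^{-a^2/C})$.
For $|t|>a$ we have $t^2\le16h(t)/c_0$, so
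\[
|\nabla\log W|^2\le D\delta^2+48L^2c_0^{-1}\sum_jh(x_j).
\]
Taking the expectation under $q$ completes the proof.
\end{proof}

\subsection{Upper bounds for the Gaussian chain}

\begin{restated}[Theorem~\ref{thm:upper}]
For the Gaussian chain, $\mathsf F(K,R)\le CDe^{-n/C}$ and $\mathsf E(K,R)\le CDe^{-\sqrt n/C}$.
\end{restated}

\begin{proof}
The density $\mathcal N(0,I)$ is a pure product state with $K=R=1$ and Fisher divergence at most $2\beta^2D$.
We may therefore assume that $n$, and hence the integer $r$ chosen below, exceeds a large constant.

\emph{Step 1: edge variables.}
Put $x_0=x_{D+1}=0$ and $\ell_j=\sqrt{|\beta|}\,(x_j-\sgn(\beta)x_{j+1})$ for $0\le j\le D$.
Expanding the squares gives
\begin{equation}\label{eq:edges}
p(x)\propto\prod_{j=1}^Dw(x_j)\prod_{j=0}^De^{\ell_j^2/2},\qquad w(x)=e^{-(1+2|\beta|)x^2/2}.
\end{equation}
We will use Lemma~\ref{lem:perturb} with $a=\sqrt r/2$.
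If $|x_j|,|x_{j+1}|\le a$, then $\ell_j^2\le r/2$.
We will also use the elementary bound
\begin{equation}\label{eq:poisson}
e^{-\lambda}\sum_{i\ge r-1}\frac{\lambda^i}{i!}\le\frac{\lambda^{r-1}}{(r-1)!}\le4(e/4)^r\qquad(0\le\lambda\le r/4).
\end{equation}

\emph{Step 2: discretize each edge.}
For part (a), take $r=\lfloor n/441\rfloor$.
Let $\nu$ be the $r$-point Gauss quadrature measure of $\mathcal N(0,1)$.
It is a symmetric probability measure on $[-2\sqrt r,2\sqrt r]$.
It integrates polynomials of degree below $2r$ exactly, and does not overestimate the integral of a polynomial whose derivative of order $2r$ is nonnegative~\citep{szego1975}.
Hence
\[
G(\ell):=e^{-\ell^2/2}\int e^{\ell\xi}\,\nu(d\xi)=e^{-\ell^2/2}\sum_{i\ge0}\varepsilon_i\frac{(\ell^2/2)^i}{i!},
\]
where $0\le\varepsilon_i\le1$, and $\varepsilon_i=1$ for $i<r$.
Thus $0<G\le1$, and the support bound gives $|G'/G|\le|\ell|+2\sqrt r$.
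Applying~\eqref{eq:poisson} to the series for $1-G$ and to its derivative gives
\begin{equation}\label{eq:G}
1-G(\ell)+|G'(\ell)|\le Ce^{-r/C}\qquad(\ell^2\le r/2).
\end{equation}

\emph{Step 3: the mixed state.}
Let $\xi_0,\dots,\xi_D$ be independent with law $\nu$, and set $u_j=\sqrt{|\beta|}\,(\xi_j-\sgn(\beta)\xi_{j-1})$.
Then $\sum_j\ell_j\xi_j=\sum_ju_jx_j$ and $|u_j|\le3\sqrt r$.
Take $N=\lceil4\sqrt r\rceil$, the features $\phi_{w,N}$, and the density operator
\[
\rho\propto\E\bigotimes_{j=1}^DB(u_j).
\]
The $j$th factor depends only on $(\xi_{j-1},\xi_j)$, so the bond dimension is at most $r\le R$.
The number of features is at most $4N+1\le21\sqrt r\le K$.

Let $\E_x$ denote expectation when the $\xi_j$ are independent with laws proportional to $e^{\ell_j\xi}\nu(d\xi)$.
Write $Y_j=S_N(x_j+u_j/2)$ and $Y=\prod_jY_j$.
By~\eqref{eq:edges} and Lemma~\ref{lem:trunc}(iii), $q_\rho\propto pW$ with
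\[
W(x)=\E_x[Y]\prod_{j=0}^DG(\ell_j)\in(0,1].
\]

\emph{Step 4: verify the local bounds.}
If $|x_j|\le a$, then $|x_j+u_j/2|\le2\sqrt r\le N/2$ for every value of $\xi$.
Lemma~\ref{lem:trunc}(i) then gives $1-Y_j+|\partial_jY_j|\le Ce^{-r/C}$.
Together with~\eqref{eq:G}, this shows that $W\ge\exp(-CDe^{-r/C})$ on $[-a,a]^D$.

Only $G(\ell_{j-1})$ and $G(\ell_j)$ depend on $x_j$.
Their contribution to $|\partial_j\log W|$ is at most $Ce^{-r/C}$ if $m_j\le a$, and at most $Cm_j$ otherwise.
The remaining contribution is
\[
\partial_j\log\E_x[Y]=\frac{\E_x[(u_j-\E_xu_j)Y]}{\E_x[Y]}+\frac{\E_x[Y\,\partial_j\log Y_j]}{\E_x[Y]}.
\]
By Lemma~\ref{lem:trunc}(ii), its absolute value is at most $C(\sqrt r+|x_j|)$.
This is at most $Cm_j$ when $m_j>a$.

Suppose now that $m_j\le a$.
The second ratio is at most $Ce^{-r/C}$ in absolute value.
For the first, write $Y=Y_{\rm near}Y_{\rm far}$, where $Y_{\rm near}=\prod_{|i-j|\le1}Y_i\ge1-Ce^{-r/C}$.
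The factor $Y_{\rm far}$ does not involve $\xi_{j-1}$ or $\xi_j$, so it is independent of $u_j$ under $\E_x$.
Therefore
\[
\bigl|\E_x[(u_j-\E_xu_j)Y]\bigr|=\bigl|\E_x[(u_j-\E_xu_j)(Y_{\rm near}-1)Y_{\rm far}]\bigr|\le C\sqrt r\,e^{-r/C}\,\E_x[Y_{\rm far}],
\]
while $\E_x[Y]\ge\frac12\E_x[Y_{\rm far}]$.
Lemma~\ref{lem:perturb} applies with $L=C$ and $\delta=Ce^{-r/C}$, and proves (a).

\emph{Step 5: the pure state.}
For part (b), take instead $r=\lfloor\sqrt n/4\rfloor$.
Let $\Pi(\lambda)=e^{-\lambda}\sum_{i<r}\lambda^i/i!$, and consider the amplitude
\[
\psi\propto\sqrt p\prod_{j=0}^D\Pi(\ell_j^2/4)\propto\prod_{j=1}^D\sqrt{w(x_j)}\,\prod_{j=0}^D\ \sum_{i<r}\frac{(\ell_j^2/4)^i}{i!}.
\]
Each edge factor is a polynomial of degree at most $2r-2$, so it has rank at most $2r-1$.
Thus $\psi$ is a matrix product state of bond dimension at most $2r-1$ on the span of $x^i\sqrt w$, $0\le i\le4r-4$.
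This span has an orthonormal basis of $4r-3\le K$ rescaled Hermite functions.
The projector onto $\psi$ has MPO bond dimension at most $(2r-1)^2\le R$.

We have $0<\Pi\le1$ and $|\Pi'|\le\Pi$.
By~\eqref{eq:poisson}, $1-\Pi+|\Pi'|\le Ce^{-r/C}$ on $[0,r/4]$.
So Lemma~\ref{lem:perturb} applies to $W=\prod_j\Pi(\ell_j^2/4)^2$, again with $L=C$ and $\delta=Ce^{-r/C}$.
The energy of a pure state equals its Fisher divergence, which proves (b).
\end{proof}

\section{A Chain of Finite Smoothness}\label{app:rough}

\begin{restated}[Theorem~\ref{thm:rough}]
For $s>3$ and small $\alpha$, the target~\eqref{eq:rough} has $-\nabla^2\log p\succeq I/2$, $\mathsf{KL}(K,R)=\Theta(Dn^{1-2s})$, and $\mathsf E(K,\infty)\ge DK^{1-2s}/C$.
\end{restated}

\begin{proof}
Integrals over the circle use the uniform probability measure, which is the image of $\varphi(x)\,dx$ under $\vartheta$.

\emph{Step 1: regularity.}
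Let $g(u)=1+\alpha\sum_kk^{-s}\cos ku$, and write $\Psi=g^2/\|g\|^2=1+\sum_{k\ge1}b_k\cos ku$.
The Fourier coefficients of $g$ are positive.
In each term of the convolution $\sum_l\hat g(l)\hat g(k-l)$, one index has absolute value at least $k/2$.
For small $\alpha$, it follows that $\alpha k^{-s}\le b_k\le C_s\alpha k^{-s}$.
Since $s>3$, we have $\|\Psi-1\|_{C^2}=O(\alpha)$.
The derivatives $\vartheta'$ and $\vartheta''$ are bounded.
We can therefore fix $\alpha$, independently of $D$, so that
\[
\sum_kk^2b_k\le\tfrac1{200},\qquad\tfrac12\le\Psi\le2,\qquad-\nabla^2\log p\succeq I/2.
\]
In angular coordinates, each conditional density of an adjacent pair has the form $w_1(u)w_2(v)\Psi(u-v)$ with $1/C\le w_1,w_2\le C$.

\emph{Step 2: the energy.}
The singular values of $g(u-v)$ are $1$ and the numbers $\alpha k^{-s}/2$, each taken twice.
Its squared distance from the functions of rank at most $K$ is thus at least $K^{1-2s}/C$.
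Multiplication by $\sqrt{w_1(u)w_2(v)}$ preserves rank and changes distances by a bounded factor.
The change to angular coordinates acts on amplitudes by a unitary map in each variable.
Lemma~\ref{lem:pairs}(ii) now gives $\mathsf E(K,\infty)\ge DK^{1-2s}/C$.

\emph{Step 3: the KL lower bound.}
Write a competing density of rank at most $n$ as $w_1w_2\tilde q$, so that $\tilde q\ge0$ also has rank at most $n$.
Put $\Delta=\sqrt{\tilde q}-\sqrt\Psi$ and $\eta=\|\Delta\|_2^2$.
By the Hellinger bound, the KL divergence on the pair is at least $\eta/C$.

The $2n\times2n$ matrix $Q_{kl}=\iint\tilde q\,e^{-iku+ilv}$, $1\le k,l\le2n$, has rank at most $n$.
Let $M$ be an orthogonal projector of rank $n$ with $QM=0$, and put $f(u,v)=\sum_{k,l}M_{lk}e^{-iku+ilv}$.
Then
\[
\iint f\tilde q=0,\qquad\iint f\Psi=\sum_kM_{kk}\frac{b_k}2\ge\frac{n^{1-s}}C,\qquad\|f\|_2^2=n,\qquad|f|\le2n.
\]
Since $|\tilde q-\Psi|\le2\sqrt\Psi\,|\Delta|+\Delta^2$, we get $n^{1-s}\le C(\sqrt{n\eta}+n\eta)$.
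As $n^{1-s}\le1$, this forces $\eta\ge n^{1-2s}/C$.
Lemma~\ref{lem:pairs}(iii) gives the lower bound.

\emph{Step 4: truncate the kernel.}
For $n<100$, the product normal density gives the upper bound.
Otherwise set $r=\lfloor n/100\rfloor$.
Let $q$ be the density~\eqref{eq:rough} with $\Psi$ replaced by $\Psi_r=1+\sum_{k\le r}b_k\cos ku>0$.
The angular increments are independent under both chains, so
\[
\KL(q\|p)=(D-1)\KL(\Psi_r\|\Psi)\le2D\|\Psi_r-\Psi\|_2^2\le CDr^{1-2s}.
\]
It remains to realize $q$ in $\mathcal M(K,R)$.

\emph{Step 5: lift the density to an operator.}
Let $m=\lceil\sqrt{2r}\rceil$ and $\mathcal S=\{0,1,\dots,m-1\}\cup\{m,2m,\dots,m^2\}$.
Let $N_k$ count the pairs $(a,b)\in\mathcal S^2$ with $a-b=k$.
Then $N_0=2m$, and
\[
N_k\ge\max\{1,m+1-|k|\}\ge m/|k|\qquad(1\le|k|\le m^2).
\]
For a real trigonometric polynomial $h$ of degree at most $m^2$, define the Hermitian matrix $L(h)_{ab}=\hat h(a-b)/N_{a-b}$, indexed by $\mathcal S$.
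It satisfies $\sum_{a,b}L(h)_{ab}e^{i(a-b)u}=h(u)$.
By diagonal dominance, $L(h)\succeq0$ whenever
\begin{equation}\label{eq:dominance}
2\sum_k|k|\,|\hat h(k)|\le\hat h(0).
\end{equation}

Let $\phi$ be an orthonormal basis of the span of $\sqrt\varphi\cos a\vartheta$ and $\sqrt\varphi\sin a\vartheta$ for $a\in\mathcal S$.
It has at most $4m\le10\sqrt r\le K$ components.
Write $(\sqrt\varphi\,e^{-ia\vartheta})_{a\in\mathcal S}=J\phi$, and put $\mathcal B(h)=\operatorname{Re}(J^*L(h)J)$.
The map $\mathcal B$ is linear and satisfies $\phi^\top\mathcal B(h)\phi=\varphi\cdot h(\vartheta)$.
Under~\eqref{eq:dominance}, $\mathcal B(h)\succeq0$.

The function $\prod_j\Psi_r(u_j-u_{j+1})$ has degree at most $2r\le m^2$ in each variable, and each factor has rank at most $2r+1$.
Let $\rho$ be its image under $\mathcal B^{\otimes D}$.
Then $\Phi^\top\rho\,\Phi=q$, so $\tr\rho=1$, and the bond dimension is at most $2r+1\le R$.

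\emph{Step 6: positivity.}
Define a random trigonometric polynomial $f$ as follows.
For each $1\le k\le r$, with probability $200k^2b_k$, let $f(u)=1+\frac1{10k}\cos(ku+\omega)$ with a uniform phase $\omega$.
With the remaining probability let $f=1$.
Then $\E f(u)f(v)=\Psi_r(u-v)$.
For independent copies $f_1,\dots,f_{D-1}$ and $f_0=f_D=1$, we obtain
\[
\rho=\E\bigotimes_{j=1}^D\mathcal B(f_{j-1}f_j).
\]
Each $h=f_{j-1}f_j$ has $\hat h(0)\ge1-\frac1{200}$ and $\sum_k|k|\,|\hat h(k)|\le2\cdot\frac1{10}\cdot\frac{11}{10}$.
So~\eqref{eq:dominance} holds, and $\rho\succeq0$.
\end{proof}

\end{document}
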